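\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
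\DeclareMathOperator{\Cost}{Cost}

\title{Multilevel Stochastic Approximation of the Value-at-Risk\\ with Recycled Inner Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha and Louzi compute the value-at-risk (VaR) of a nested loss $\E[\varphi(Y,Z)\,|\,Y]$ to accuracy $\eps$ at a cost of order $\eps^{-5/2}$ at best. Adaptive inner sampling has since lowered this to $\eps^{-2}|\ln\eps|^{5/2}$, and gives $\eps^{-2}|\ln\eps|^{2}$ for loss probabilities. We go below these orders by reusing inner samples across outer scenarios. Given density bounds and bounded conditional fourth moments, our multilevel stochastic approximation algorithm costs $O(\eps^{-2}(1+\sum_{r\le1/\eps}d_r/r)^2)$, where the bounded sequence $(d_r)$ measures the error of the best rank-$r$ approximation of the centred cash flow near the VaR. The algorithm does not know $(d_r)$ and uses no regularity of $\varphi$. The cost is $o(\eps^{-2}|\ln\eps|^2)$ at almost every confidence level. It has the canonical order $\eps^{-2}$ when $\sum_r d_r/r<\infty$, which is the case for cash flows built from finitely many arithmetic operations, exponentials and comparisons. For every profile $(d_r)$, we prove a matching minimax lower bound over all algorithms based on evaluations of $\varphi$.
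\end{minipage}
\end{center}

\section{Introduction}

The future loss on a derivatives portfolio is a conditional expectation $X_0=\E[\varphi(Y,Z)\,|\,Y]$, where the outer scenario $Y$ and the inner variable $Z$ are independent. If $X_0$ could be sampled exactly, its value-at-risk (VaR) would be obtained to accuracy $\eps$ at the canonical cost $\eps^{-2}$. Replacing $X_0$ by an inner Monte Carlo average raises the cost to $\eps^{-3}$; see Gordy and Juneja~\cite{GJ}. The multilevel stochastic approximation (MLSA) algorithm of Cr\'epey et al.~\cite[Theorem~4.9]{CFL} costs $\eps^{-5/2}|\ln\eps|^{1/2}$ for conditionally sub-Gaussian cash flows, and $\eps^{-5/2}$ in its most favourable setting. Its authors ask whether the remaining gap to the unnested scheme can be closed.

For the expected shortfall, which is also treated in~\cite{CFL}, the canonical order is now available; see Giles and Haji-Ali~\cite{GH} and Liang et al.~\cite{LLSZ}. For the VaR, progress has come from the idea of Broadie et al.~\cite{BDM} of spending more inner samples on scenarios close to the threshold. In this way, Giles and Haji-Ali~\cite{GH} and Haji-Ali et al.~\cite{HST} estimate a loss probability at cost $\eps^{-2}|\ln\eps|^2$, and Cr\'epey et al.~\cite{CFLS} estimate the VaR at cost $\eps^{-2}|\ln\eps|^{5/2}$. Other methods share information between scenarios, but need more structure. The likelihood ratio method of Zhang et al.~\cite{ZFLW} requires computable conditional densities, and the kernel regression of Wang et al.~\cite{WWZ} requires the loss to be smooth in $Y$.
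\\

The multilevel methods above draw new copies of $Z$ for every scenario. Yet the independence of $Y$ and $Z$ allows one copy to serve many scenarios. We determine how much can be gained from this. Our main result (Theorems~\ref{thm:cost} and~\ref{thm:lower}) is that the optimal cost has the order
\begin{equation}\label{eq:main}
\eps^{-2}\bigg(1+\sum_{1\le r\le1/\eps}\frac{d_r}{r}\bigg)^2,
\end{equation}
where $d_r$, defined in \eqref{eq:width}, measures how far the centred functions $\varphi(y,\cdot)$ are from an $r$-dimensional space. One algorithm attains \eqref{eq:main} for all sequences $(d_r)$, with its training and linear algebra included in the cost. Since $(d_r)$ is bounded, \eqref{eq:main} is always $O(\eps^{-2}|\ln\eps|^2)$. With no further hypothesis, it is of strictly smaller order at almost every confidence level. For large classes of cash flows, including discontinuous ones, it is $O(\eps^{-2})$ at every level (Corollary~\ref{cor:classes}).

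The factor $|\ln\eps|^2$ arises because each of about $|\ln\eps|$ levels has a product of variance and cost of order one. However, all levels except the finest cancel in the telescopic sum, so they may reuse a fixed set of inner samples without creating any bias. On those levels we store the cash flows of a few scenarios and use them as control variates for all the others.

Several ingredients are borrowed. The refinement rule is of the type studied in~\cite{GH,HST}, and the allocation across levels follows Giles~\cite{G}. Multilevel increments inside a single recursion appear in Dereich and M\"uller-Gronbach~\cite{DM}. Control variates made of the integrand at other parameter values are the reduced basis method of Boyaval and Leli\`evre~\cite{BL}, and Lan et al.~\cite{LNS} screen scenarios with common random numbers. Lemma~\ref{lem:loo} rests on the ridge leverage scores used by El Alaoui and Mahoney~\cite{EM}. The lower bound uses multiscale alternatives and counts information scenario by scenario; see Lee and Valiant~\cite{LV}, and Nguyen~\cite{N} together with the preprints of Dewasurendra discussed there, for such arguments with independent inner samples.
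\\

Section~\ref{sec:setup} states the assumptions and defines $(d_r)$. Section~\ref{sec:inner} constructs the inner estimator. Section~\ref{sec:mlsa} gives the algorithm, its complexity and the lower bound. Section~\ref{sec:classes} applies the result to classes of cash flows. Technical proofs are collected in Appendices~\ref{app:inner}--\ref{app:classes}.

\section{Baseline setup}\label{sec:setup}

\subsection{Value-at-risk of a nested loss}

Let $Y$ and $Z$ be independent random variables with values in standard Borel spaces, possibly spaces of paths, and let $\varphi$ be real-valued and measurable. We write
\[
\Phi(y):=\E[\varphi(y,Z)],\qquad X_0:=\Phi(Y),\qquad \varphi_y:=\varphi(y,\cdot),\qquad \bar\varphi_y:=\varphi_y-\Phi(y).
\]
Let $F$ be the distribution function of $X_0$ and $\xi_\star:=\inf\{\xi:F(\xi)\ge\alpha\}$ its VaR at level $\alpha\in(0,1)$. A draw of $Y$ or $Z$, an evaluation of $\varphi$ and an elementary operation on real numbers each cost one unit.

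\begin{assumption}\label{asp}
\begin{enumerate}[\rm(i)]
\item $X_0$ has a density bounded by $\bar f$. This density is at least $\underline f>0$ on a known compact interval $I$ whose interior contains $\xi_\star$.
\item There is $\sigma<\infty$ such that $\E[\bar\varphi_y(Z)^4]\le\sigma^4$ for all $y$.
\end{enumerate}
\end{assumption}

\begin{remark}
The density bounds follow from \cite[Assumption~3.5]{CFL}, for any compact interval. Up to a null set of scenarios, part (ii) follows from the Gaussian concentration setting of \cite[Proposition~4.2]{CFL}, though not from the two other settings considered there. We do not need the bias expansion of \cite[Assumption~3.2]{CFL}, the rate in \cite[Assumption~4.4]{CFL}, or any continuity of the density.
\end{remark}

\subsection{Width profile}

For $r\ge1$, define $d_r\ge0$ by
\begin{equation}\label{eq:width}
d_r^2:=\sup_{t>0}\frac1{2\bar ft}\,\min_{\dim V\le r}\E\big[\dist(\bar\varphi_Y,V)^2\,\1_{\{|X_0-\xi_\star|\le t\}}\big],
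\end{equation}
where $V$ ranges over linear subspaces of $L^2(\P_Z)$ and the distance is taken in that space. The minimum is attained by a span of leading singular vectors of the kernel $\bar\varphi_y(z)\1_{\{|\Phi(y)-\xi_\star|\le t\}}$. Under Assumption~\ref{asp}, the sequence $(d_r)$ is nonincreasing and bounded by $\sigma$. We set
\[
S(\eps):=1+\sum_{1\le r\le1/\eps}\frac{d_r}r,\qquad \Sigma_L:=1+\sum_{i=0}^Ld_{2^i}.
\]
Grouping terms dyadically gives
\begin{equation}\label{eq:dyadic}
S(2^{-L})\le\Sigma_L\le2S(2^{-L}),\qquad \Sigma_{L+1}\le2\Sigma_L.
\end{equation}

Unless stated otherwise, $C$ denotes a constant that may change between occurrences. It depends only on $\bar f$, $\underline f$, $\sigma$, the length of $I$, and the parameters $\gamma$, $K$ of \eqref{eq:sa} below. We write $\|\cdot\|_p$ for $L^p$-norms.

\section{Recycled inner simulation}\label{sec:inner}

A sample mean needs $n$ evaluations to approximate $\Phi(y)$ within $n^{-1/2}$. We now reach the same accuracy with fewer evaluations, by using stored ones.

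Fix integers $r\ge1$ and $n\ge r^{12}$, and put $q:=r^8$. Let $y_1,\dots,y_m$, with $0\le m\le r^3$, be given scenarios, called \emph{anchors}. Draw independent copies $(Z_u)_{u\le n}$, $(Z_u')_{u\le q}$ and $(Z''_u)_{u\le q}$ of $Z$, and write $M_kg:=k^{-1}\sum_{u\le k}g(Z_u)$. A \emph{table} with parameters $(r,n)$ consists of these draws, the values of the functions $\varphi_{y_i}$ on them, the means $M_k\varphi_{y_i}$ for $k\le n$, and the matrix
\begin{equation}\label{eq:gram}
\widehat G_{ii'}:=\frac1{2q}\sum_{u=1}^q\big(\varphi_{y_i}(Z'_u)-\varphi_{y_i}(Z''_u)\big)\big(\varphi_{y_{i'}}(Z'_u)-\varphi_{y_{i'}}(Z''_u)\big).
\end{equation}
Building a table costs at most $Cr^3n$.

For a new scenario $y$ and $c\in\R^m$, let
\[
g_c:=\varphi_y-\sum_{i=1}^mc_i\varphi_{y_i},\qquad v(c):=\Var g_c(Z),\qquad
\widehat v(c):=\frac1{2q}\sum_{u=1}^q\big(g_c(Z'_u)-g_c(Z''_u)\big)^2.
\]
Let $\widehat c$ minimise $\widehat v(c)+|c|^2$, and let $\widehat\cR$ be the minimal value. The \emph{recycled estimator} of $\Phi(y)$ is
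\begin{equation}\label{eq:inner}
\widehat X(y):=M_k\varphi_y+\sum_{i=1}^m\widehat c_i\,(M_n-M_k)\varphi_{y_i},\qquad\text{where } k:=n\wedge\big\lceil n(\widehat\cR+r^{-1})\big\rceil.
\end{equation}
It requires $k+2q$ new evaluations and $O(mq+m^3+k+q)$ further operations. Since $k\ge n/r\ge r^{11}$, one call costs at most $Ck$.

The accuracy of \eqref{eq:inner} does not depend on the quality of the anchors. Its cost does, through
\[
\cR(y;y_1,\dots,y_m):=\min_{c\in\R^m}\big(v(c)+|c|^2\big).
\]

\begin{lemma}\label{lem:inner}
Under Assumption~\ref{asp}(ii), for any fixed $y,y_1,\dots,y_m$, the expectations over the table satisfy
\[
\E\big[(\widehat X(y)-\Phi(y))^4\big]\le Cn^{-2},\qquad \E[k]\le n\big(\cR(y;y_1,\dots,y_m)+2r^{-1}\big).
\]
\end{lemma}

The next lemma implies that random anchors do about as well as the best subspace.

\begin{lemma}\label{lem:loo}
Under Assumption~\ref{asp}(ii), for any scenarios $y_0,\dots,y_m$ and any finite-dimensional subspace $V$ of $L^2(\P_Z)$,
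\[
\sum_{i=0}^m\cR\big(y_i;(y_{i'})_{i'\ne i}\big)\le(1+\sigma^2)\bigg(\dim V+\sum_{i=0}^m\dist(\bar\varphi_{y_i},V)^2\bigg).
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:inner} and~\ref{lem:loo}]
See Appendix~\ref{app:inner}.
\end{proof}

\section{Multilevel stochastic approximation}\label{sec:mlsa}

We first estimate $F(\xi)$ to accuracy $2^{-L}$, for given $\xi\in I$ and $L\ge1$. For $0\le j\le\ell\le L$, put
\[
r_j:=\big\lfloor2^{\min(j,L-j)/6}\big\rfloor,\qquad b_{\ell,j}:=2^{-j}\,2^{(\ell-j)/2}.
\]
Note that $r_j^{12}\le4^j$. The rank $r_j$ is small for small $j$, where few evaluations per scenario are affordable, and for $j$ close to $L$, where tables are expensive.

The \emph{classifier} $H_\ell$ of level $\ell$ treats a scenario $y$ in stages $j=0,\dots,\ell$. At stage $j$ it computes an approximation $X_{\ell,j}(y)$ of $\Phi(y)$. If $|X_{\ell,j}(y)-\xi|>b_{\ell,j}$ or $j=\ell$, it stops and returns
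\[
H_\ell(y):=\1_{\{X_{\ell,j}(y)\le\xi\}}.
\]
Otherwise, $y$ \emph{reaches} stage $j+1$. The approximations are as follows.
\begin{itemize}
\item For $\ell=L$, $X_{L,j}(y)$ is the mean of $\varphi_y$ over $4^j$ copies of $Z$, drawn afresh at each call.
\item For $\ell<L$, $X_{\ell,j}(y)$ is the estimator \eqref{eq:inner} for a table $\cT_{\ell,j}$ with parameters $(r_j,4^j)$, shared by all calls. These tables are built in the order $j=0,\dots,\ell$. To build $\cT_{\ell,j}$, draw $2^jr_j^3$ new scenarios and run them through the stages before $j$. The anchors are the first $r_j^3$ of those that reach stage $j$, or all of them if there are fewer. The table's copies of $Z$ are then drawn afresh.
\end{itemize}

With $H_{-1}:=0$, let $\Delta_\ell:=H_\ell(Y)-H_{\ell-1}(Y)$. We measure the cost of $\Delta_\ell$ by a pilot experiment. A \emph{pilot run} of level $\ell$ builds its own tables for $H_\ell$ and $H_{\ell-1}$, and then simulates $\Delta_\ell$ on $2^\ell$ new scenarios. It reports $4^{-\ell}$ times the number of evaluations spent on these $2^\ell$ scenarios. Let $\widehat w_\ell$ be the average report of $r_\ell^2$ independent pilot runs, and set
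\begin{equation}\label{eq:alloc}
u_\ell:=(\widehat w_\ell+r_\ell^{-1})^{1/2},\qquad U:=\sum_{\ell=0}^Lu_\ell,\qquad N_\ell:=\big\lceil4^L2^{-\ell}U/u_\ell\big\rceil.
\end{equation}
Then build one new set of tables, independent of the pilot runs, and draw new scenarios $Y_{\ell,a}$ to form
\begin{equation}\label{eq:ml}
\widehat F_L(\xi):=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{a=1}^{N_\ell}\big(H_\ell(Y_{\ell,a})-H_{\ell-1}(Y_{\ell,a})\big).
\end{equation}
Here each $H_\ell$ uses the same tables in both of the sums in which it occurs.

Finally, choose $\gamma\in(0,1/\bar f\,]$ and an integer $K\ge1$ with $(1-\gamma\underline f)^K\le1/4$. Starting from $\xi_0\in I$, iterate
\begin{equation}\label{eq:sa}
\xi_{i+1}=\Pi_I\Big(\xi_i-\gamma\big(\widehat F_{L_i}(\xi_i)-\alpha\big)\Big),\qquad L_i:=1+\lfloor i/K\rfloor,
\end{equation}
where $\Pi_I$ is the projection onto $I$ and each step uses new random variables.

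\begin{algorithm}[H]
\caption{MLSA with recycled inner samples}\label{alg}
\begin{algorithmic}[1]
\Require An interval $I$, a point $\xi_0\in I$, parameters $\gamma$ and $K$, a number $N$ of steps.
\For{$i=0,\dots,N-1$}
\State $\xi\gets\xi_i$, \ $L\gets1+\lfloor i/K\rfloor$
\State Perform the pilot runs and compute $N_0,\dots,N_L$ by \eqref{eq:alloc}
\State Build new tables $\cT_{\ell,j}$, $0\le j\le\ell<L$
\State Compute $\widehat F_L(\xi)$ by \eqref{eq:ml}
\State $\xi_{i+1}\gets\Pi_I(\xi-\gamma(\widehat F_L(\xi)-\alpha))$
\EndFor
\State \Return $\xi_N$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

For fixed $\xi\in I$ and $L\ge1$, we write
\[
\kappa:=1+2^L|\xi-\xi_\star|,\qquad \rho_j:=(d_{r_j}^2+r_j^{-1})^{1/2},\qquad \bar\rho_\ell:=\sum_{j=0}^\ell2^{-(\ell-j)/4}\rho_j.
\]

\begin{proposition}\label{prp:class}
Let Assumption~\ref{asp} hold and $0\le\ell\le L$. Let $Y$ be independent of the collection $\cT$ of all tables, and let $W$ be the number of evaluations made in computing $H_\ell(Y)$. Then:
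\begin{enumerate}[\rm(i)]
\item $\P[H_\ell(Y)\ne\1_{\{X_0\le\xi\}}]\le C2^{-\ell}$.
\item $W\le C4^\ell$ and $\|\E[W\,|\,\cT]\|_2\le C2^\ell$. Building the tables of $H_\ell$ has expected cost at most $C4^\ell2^{(L-\ell)/2}$.
\item $\E[W]\le C\kappa\,2^\ell\bar\rho_\ell^{\,2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

\begin{theorem}\label{thm:cv}
Under Assumption~\ref{asp}, for all $\xi\in I$, $L\ge1$ and $i\ge0$,
\[
\|\widehat F_L(\xi)-F(\xi)\|_2\le C2^{-L},\qquad \|\xi_i-\xi_\star\|_2\le C2^{-i/K}.
\]
\end{theorem}

\begin{proof}
Given $\cT$ and the pilot runs, the summands in \eqref{eq:ml} are independent and their means telescope. Since $H_L$ uses no table, the conditional mean of $\widehat F_L(\xi)$ is the constant $\E[H_L(Y)]$. By Proposition~\ref{prp:class}(i), it lies within $C2^{-L}$ of $F(\xi)$. The conditional variance is at most $\sum_\ell\P[\Delta_\ell\ne0\,|\,\cT]/N_\ell$. As $\cT$ is independent of $(N_\ell)$, its expectation is at most
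\[
C\,\E\bigg[\sum_{\ell=0}^L\frac{2^{-\ell}}{N_\ell}\bigg]\le C4^{-L}\,\E\bigg[\sum_{\ell=0}^L\frac{u_\ell}U\bigg]=C4^{-L}.
\]
This proves the first bound.

For $\xi\in I$, Assumption~\ref{asp}(i) gives $|\xi-\xi_\star-\gamma(F(\xi)-\alpha)|\le(1-\gamma\underline f)|\xi-\xi_\star|$. The projection $\Pi_I$ is $1$-Lipschitz and fixes $\xi_\star$. Hence
\[
\|\xi_{i+1}-\xi_\star\|_2\le4^{-1/K}\|\xi_i-\xi_\star\|_2+C2^{-i/K},
\]
and the second bound follows by iteration.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:cost}
Let Assumption~\ref{asp} hold, $\eps\in(0,1/2]$ and $N=K\lceil\log_2(1/\eps)\rceil$. Then Algorithm~\ref{alg} satisfies
\[
\|\xi_N-\xi_\star\|_2\le C\eps,\qquad \E[\Cost]\le C\eps^{-2}\bigg(1+\sum_{1\le r\le1/\eps}\frac{d_r}r\bigg)^2.
\]
\end{theorem}

\begin{proof}
The error bound is in Theorem~\ref{thm:cv}. We first bound the cost of $\widehat F_L(\xi)$ for fixed $\xi$ and $L$. By Proposition~\ref{prp:class}(ii) and $r_\ell^2\le2^{(L-\ell)/3}$, the pilot runs and the tables have expected cost at most
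\[
C\sum_{\ell=0}^Lr_\ell^2\,4^\ell\,2^{(L-\ell)/2}\le C4^L.
\]

Let $W_\ell$ be the number of evaluations in one sample of $\Delta_\ell$, so that this sample costs at most $CW_\ell$. Put $w_\ell:=2^{-\ell}\E[W_\ell]$. A pilot report has mean $w_\ell$. By Proposition~\ref{prp:class}(ii), its second moment is at most
\[
4^{-\ell}\|\E[W_\ell\,|\,\cT]\|_2^2+8^{-\ell}\E[W_\ell^2]\le C.
\]
Hence $\|\widehat w_\ell-w_\ell\|_2\le C/r_\ell$. Proposition~\ref{prp:class}(iii), together with $\bar\rho_{\ell-1}\le2^{1/4}\bar\rho_\ell$ and $r_\ell^{-1/2}\le\bar\rho_\ell$, gives
\[
\|u_\ell\|_2=(w_\ell+r_\ell^{-1})^{1/2}\le C\sqrt\kappa\,\bar\rho_\ell.
\]
Since $w_\ell/u_\ell\le u_\ell+\sqrt{r_\ell}\,|\widehat w_\ell-w_\ell|$, the same bound holds for $\|w_\ell/u_\ell\|_2$. Moreover, $N_\ell\le2\cdot4^L2^{-\ell}U/u_\ell$. By the Cauchy--Schwarz and Minkowski inequalities, the sums in \eqref{eq:ml} have expected cost at most
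\[
C\sum_{\ell=0}^L\E[N_\ell]\,2^\ell w_\ell\le C4^L\,\E\bigg[U\sum_{\ell=0}^L\frac{w_\ell}{u_\ell}\bigg]\le C\kappa4^L\bigg(\sum_{\ell=0}^L\bar\rho_\ell\bigg)^2.
\]
With $a=\lfloor\min(j,L-j)/6\rfloor$, we have $\rho_j\le d_{2^a}+2^{-a/2}$, and each $a$ arises from at most twelve values of $j$. Thus $\sum_\ell\bar\rho_\ell\le C\sum_j\rho_j\le C\Sigma_L$, and $\widehat F_L(\xi)$ has expected cost at most $C\kappa4^L\Sigma_L^2$.

At step $i$ of \eqref{eq:sa}, the factor $\kappa=1+2^{L_i}|\xi_i-\xi_\star|$ has bounded expectation by Theorem~\ref{thm:cv}. Summing over $i<N$ and using \eqref{eq:dyadic} gives $\E[\Cost]\le C\eps^{-2}S(\eps)^2$.
\end{proof}

By \eqref{eq:dyadic}, a bounded number of further steps brings the error below $\eps$ without changing the order of the cost.

\subsection{Optimality}

Let $f_0$ be the standard Gaussian density and $\xi^{(0)}$ its $\alpha$-quantile. For a nonincreasing sequence $\delta=(\delta_r)_{r\ge1}$ in $[0,1]$, let $\mathcal M(\delta)$ be the class of models $(\P_Y,\P_Z,\varphi)$ such that $d_r\le\delta_r$ for all $r$ and Assumption~\ref{asp} holds with
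\[
\bar f=\sigma=1,\qquad I=[\xi^{(0)}-1,\xi^{(0)}+1],\qquad \underline f=\tfrac12\min_If_0.
\]
We consider all measurable randomised algorithms that are given $\P_Y$ and $\P_Z$ and access $\varphi$ through evaluations. They may choose the points $(y,z)$ and their number adaptively.

\begin{theorem}\label{thm:lower}
There are $c,\eps_0>0$, depending only on $\alpha$, with the following property. Let $\delta$ be as above and $\eps\le\eps_0$. If an algorithm estimates $\xi_\star$ with root mean square error at most $\eps$ throughout $\mathcal M(\delta)$, then the supremum over $\mathcal M(\delta)$ of its expected number of evaluations is at least
\[
c\,\eps^{-2}\bigg(1+\sum_{1\le r\le1/\eps}\frac{\delta_r}r\bigg)^2.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Algorithm~\ref{alg} is therefore optimal up to constants on all the classes $\mathcal M(\delta)$ at once. The canonical cost is attainable on $\mathcal M(\delta)$ if and only if $\sum_r\delta_r/r<\infty$. For instance, if $\delta_r=(1+\ln r)^{-s}$, the optimal cost has the order
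\[
\begin{cases}
\eps^{-2}|\ln\eps|^{2-2s}&\text{if }0\le s<1,\\
\eps^{-2}(\ln|\ln\eps|)^2&\text{if }s=1,\\
\eps^{-2}&\text{if }s>1.
\end{cases}
\]

\section{Classes of cash flows}\label{sec:classes}

Let $s_1\ge s_2\ge\cdots$ be the singular values of the kernel $\bar\varphi_y(z)$ in $L^2(\P_Y\otimes\P_Z)$. Assumption~\ref{asp}(ii) already implies $\sum_ks_k^2\le\sigma^2$.

\begin{corollary}\label{cor:classes}
Fix a model, and consider the levels $\alpha$ at which Assumption~\ref{asp} holds. With constants depending on the model and on $\alpha$, the expected cost in Theorem~\ref{thm:cost} is:
\begin{enumerate}[\rm(i)]
\item $o(\eps^{-2}|\ln\eps|^2)$ at almost every such level, and at every such level if the family $(\bar\varphi_y)_y$ is relatively compact in $L^2(\P_Z)$;
\item $O(\eps^{-2})$ at almost every such level if $\sum_ks_k^2(\ln k)^{2+\eta}<\infty$ for some $\eta>0$;
\item $O(\eps^{-2})$ at every such level if the functions $\varphi_y-a$, indexed by $y$ and $a\in\R$, form a Vapnik--Chervonenkis (VC) subgraph class.
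\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

\begin{remark}
Suppose that $y$ and $z$ are finite-dimensional and that $\varphi(y,z)$ is computed by a bounded number of arithmetic operations, exponentials and comparisons. Then the VC condition in (iii) holds, by Anthony and Bartlett~\cite[Theorem~8.14]{AB}. Finite portfolios of puts, digital options and discretely monitored barrier puts in a multi-asset Black--Scholes model are of this kind. Their cash flows are bounded, so only Assumption~\ref{asp}(i) remains to be checked.
\end{remark}

\section{Conclusion}

Reusing inner samples on the intermediate levels lowers the cost of the nested VaR to the order \eqref{eq:main}, and no method based on evaluations of the cash flow does better in the worst case. At the level of complexity orders, this answers the question of~\cite{CFL}: the gap to the unnested scheme can be closed on $\mathcal M(\delta)$ exactly when $\sum_r\delta_r/r$ converges.

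The exponents in the construction were chosen to keep the proofs short. We have not tested the algorithm numerically, and its constants may be large. It also remains to extend the result to cash flows whose conditional moments are unbounded in the scenario.

\appendix

\section{Proof of Lemmas~\ref{lem:inner} and~\ref{lem:loo}}\label{app:inner}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
For fixed $c$, we have $\E[\widehat v(c)]=v(c)$. Hence $\E[\widehat\cR]\le\cR(y;y_1,\dots,y_m)$. The bound on $\E[k]$ follows from $k\le1+n(\widehat\cR+r^{-1})$ and $n\ge r$.

Let $\bar g:=\bar\varphi_y-\sum_i\widehat c_i\bar\varphi_{y_i}$. By \eqref{eq:inner},
\begin{equation}\label{eq:errdec}
\widehat X(y)-\Phi(y)=M_n\bar\varphi_y+(M_k-M_n)\bar g.
\end{equation}
For a fixed centred function $g$ and fixed $k$, expanding the fourth power gives
\begin{equation}\label{eq:four}
\E[(M_kg)^4]\le3k^{-2}\|g\|_2^4+k^{-3}\|g\|_4^4.
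\end{equation}
So the first term in \eqref{eq:errdec} has fourth moment at most $4\sigma^4n^{-2}$. The second term vanishes if $k=n$.

Put $y_0:=y$ and extend \eqref{eq:gram} to the indices $0,\dots,m$. Let $G$ be the Gram matrix of $\bar\varphi_{y_0},\dots,\bar\varphi_{y_m}$, and $\Theta$ the Frobenius norm of $\widehat G-G$. Each entry of $\widehat G$ is unbiased, with variance at most $4\sigma^4/q$. Therefore
\[
\E[\Theta^2]\le4\sigma^4(m+1)^2/q\le16\sigma^4r^{-2}.
\]
On $\{k<n\}$, we have $|\widehat c|^2\le\widehat\cR<1$ and $k\ge n(\widehat\cR+r^{-1})$. Thus
\[
\|\bar g\|_2^2=v(\widehat c)\le\widehat v(\widehat c)+(1+|\widehat c|^2)\Theta\le\widehat\cR+2\Theta,\qquad \|\bar g\|_4\le\sigma(1+\sqrt m)\le2\sigma r^{3/2},
\]
and hence
\[
k^{-1}\|\bar g\|_2^2\le(1+2r\Theta)n^{-1},\qquad k^{-3}\|\bar g\|_4^4\le16\sigma^4r^9n^{-3}\le16\sigma^4n^{-2}.
\]
The variables $\widehat c$, $k$ and $\Theta$ are independent of $(Z_u)_{u\le n}$. We may therefore apply \eqref{eq:four} conditionally, to both $M_k\bar g$ and $M_n\bar g$. This bounds the fourth moment of the second term in \eqref{eq:errdec} by $Cn^{-2}(1+r^2\E[\Theta^2])\le Cn^{-2}$.
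\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $\cR_i$ be the $i$th term on the left-hand side. Let $G$ be the Gram matrix of $(\bar\varphi_{y_i})_{0\le i\le m}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{m+1}$. Then
\[
1+\cR_i=\min\{x^\top(G+\mathrm{Id})x:x_i=1\}=1/[(G+\mathrm{Id})^{-1}]_{ii}.
\]
Taking the trace gives
\[
\sum_i\frac{\cR_i}{1+\cR_i}=\sum_k\frac{\lambda_k}{1+\lambda_k}\le\dim V+\sum_{k>\dim V}\lambda_k\le\dim V+\sum_i\dist(\bar\varphi_{y_i},V)^2.
\]
The last step holds because the sum of squared distances is minimised by a leading singular subspace. Finally, $\cR_i\le\sigma^2$, as one sees by taking $c=0$.
\end{proof}

\section{Proof of Proposition~\ref{prp:class}}\label{app:class}

Write $D:=X_0-\xi$. We regard $X_{\ell,j}(Y)$ as defined whether or not stage $j$ is reached. Lemma~\ref{lem:inner}, applied conditionally on the anchors, or \eqref{eq:four} if $\ell=L$, yields
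\begin{equation}\label{eq:stage}
\E\big[(X_{\ell,j}(Y)-X_0)^4\,\big|\,Y\big]\le C16^{-j}.
\end{equation}

\noindent\textbf{\emph{Step 1. Misclassification.}}
Suppose that $H_\ell$ stops at stage $j$ with the wrong answer. Then $|X_{\ell,j}(Y)-X_0|$ is at least $|D|$, and at least $|D|+b_{\ell,j}$ if $j<\ell$. By \eqref{eq:stage}, Markov's inequality and the density bound, the probability of a wrong answer is at most
\[
C\,\E[1\wedge16^{-\ell}D^{-4}]+C\sum_{j<\ell}16^{-j}\,\E[(|D|+b_{\ell,j})^{-4}]\le C2^{-\ell}+C\sum_{j<\ell}16^{-j}b_{\ell,j}^{-3}.
\]
Since $16^{-j}b_{\ell,j}^{-3}=2^{-\ell}2^{-(\ell-j)/2}$, this proves (i).
\\

\noindent\textbf{\emph{Step 2. Crude cost bounds.}}
Let $A_j$ be the event that $Y$ reaches stage $j$, and write $b:=b_{\ell,j}\ge2^{-j}$. For $j\ge1$, this event forces $|X_{\ell,j-1}(Y)-\xi|\le3b$. If also $|D|>6b$, then $|X_{\ell,j-1}(Y)-X_0|\ge|D|/2$. So \eqref{eq:stage} gives
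\begin{equation}\label{eq:reach}
\P[A_j\,|\,Y]\le C\big(1\wedge b^4D^{-4}\big)\le C\sum_{i\ge0}16^{-i}\1_{\{|D|\le2^ib\}},\qquad j\ge1.
\end{equation}
As $Y$ and $\cT$ are independent, Minkowski's integral inequality shows that
\begin{equation}\label{eq:reach2}
\P[A_j]\le\big\|\P[A_j\,|\,\cT]\big\|_2\le\E\big[\P[A_j\,|\,Y]^{1/2}\big]\le Cb.
\end{equation}
This also holds for $j=0$, since $b_{\ell,0}\ge1$. Stage $j$ costs at most $C4^j$, and
\begin{equation}\label{eq:geom}
4^jb_{\ell,j}=2^\ell2^{-(\ell-j)/2}=2^{(\ell+j)/2}.
\end{equation}
Summing over $j$ proves the two bounds on $W$ in (ii).

Likewise, running a new scenario through the stages before $j$ has expected cost at most $C2^{(\ell+j)/2}$. Building $\cT_{\ell,j}$ thus has expected cost at most $Cr_j^3(2^j2^{(\ell+j)/2}+4^j)$. Since $r_j^3\le2^{(L-j)/2}$, this is at most $C2^{(L+\ell)/2}2^j$. Summing over $j\le\ell$ completes the proof of (ii).
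\\

\noindent\textbf{\emph{Step 3. A subspace for stage $j$.}}
For $\ell=L$, (iii) follows from (ii), because $\bar\rho_L\ge\rho_L\ge1$. So let $1\le j\le\ell<L$ and $r:=r_j$. Put $t_i:=2^ib+|\xi-\xi_\star|$. Since $b\ge2^{-L}$, we have $t_i\le\kappa2^ib$. Let $V_i$ attain the minimum in \eqref{eq:width} for $t=t_i$, and set $V:=V_0+\dots+V_{r-1}$, so that $\dim V\le r^2$.

We apply \eqref{eq:reach}, using \eqref{eq:width} for the terms with $i<r$ and $\dist(\bar\varphi_Y,V)\le\sigma$ for the others. This gives
\begin{equation}\label{eq:sub}
\E\big[\1_{A_j}\dist(\bar\varphi_Y,V)^2\big]\le C\sum_{i<r}16^{-i}t_id_r^2+C\sum_{i\ge r}8^{-i}b\le C\kappa b\rho_j^2.
\end{equation}

\noindent\textbf{\emph{Step 4. Quality of the anchors.}}
Condition on $\cG:=\sigma(\cT_{\ell,0},\dots,\cT_{\ell,j-1})$. The scenarios that reach stage $j$ then form a fixed set $\mathsf A$, of probability $\pi=\P[A_j\,|\,\cG]$. Among the $2^jr^3$ scenarios drawn to build $\cT_{\ell,j}$, the number $\nu$ that fall in $\mathsf A$ is binomial. There are $m=\nu\wedge r^3$ anchors.

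Given $\cG$, $\nu$ and $\{Y\in\mathsf A\}$, the scenario $Y$ and the anchors are i.i.d.\ with law $\P_Y[\,\cdot\,|\,\mathsf A]$. Write $\cR$ for $\cR(Y;\text{anchors})$. By exchangeability and Lemma~\ref{lem:loo},
\[
\E[\1_{A_j}\cR\,|\,\cG]\le(1+\sigma^2)\Big(r^2\pi\,\E[(m+1)^{-1}\,|\,\cG]+\E\big[\1_{A_j}\dist(\bar\varphi_Y,V)^2\,\big|\,\cG\big]\Big).
\]
Now $(m+1)^{-1}\le r^{-3}+(\nu+1)^{-1}$, and the binomial law satisfies $\pi\,\E[(\nu+1)^{-1}\,|\,\cG]\le(2^jr^3)^{-1}$. With \eqref{eq:reach2} and \eqref{eq:sub}, we obtain
\[
\E[\1_{A_j}\cR]\le C\big(br^{-1}+2^{-j}r^{-1}+\kappa b\rho_j^2\big)\le C\kappa b\rho_j^2.
\]

\noindent\textbf{\emph{Step 5. Conclusion.}}
The copies of $Z$ in $\cT_{\ell,j}$ are independent of $Y$, $\cG$ and the anchors. By Lemma~\ref{lem:inner}, stage $j$ therefore contributes at most
\[
C4^j\,\E[\1_{A_j}(\cR+2r^{-1})]\le C\kappa\,4^jb_{\ell,j}\,\rho_j^2
\]
to $\E[W]$. This last bound also holds for stage $0$, whose cost is bounded, since $\rho_0\ge1$. By \eqref{eq:geom},
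\[
\E[W]\le C\kappa2^\ell\sum_{j=0}^\ell2^{-(\ell-j)/2}\rho_j^2\le C\kappa2^\ell\bar\rho_\ell^{\,2},
\]
which is (iii).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here constants depend only on $\alpha$. We construct two priors on models whose VaRs are separated, and bound the information that evaluations carry about which prior was used. Set
\[
J:=\big\lfloor\tfrac12\log_2(1/\eps)\big\rfloor,\qquad R_j:=16^j,\qquad \beta_j:=\tfrac18\delta_{2R_j}\quad(1\le j\le J),\qquad \Sigma:=1+\sum_{j=1}^J\beta_j.
\]
By monotonicity, $\sum_{j=1}^J\delta_{2^{4j+1}}\ge\frac14\sum_{i=5}^{4J+4}\delta_{2^i}$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma\ge c\bigg(1+\sum_{1\le r\le1/\eps}\frac{\delta_r}r\bigg).
\end{equation}
If some $\beta_j$ vanish, we decrease $J$ to discard them, which leaves $\Sigma$ unchanged. Put $\beta_{J+1}:=0$ and $a_j:=(\beta_j^2-\beta_{j+1}^2)^{1/2}$.
\\

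\noindent\textbf{\emph{Step 1. Two densities.}}
Let $F_0$ be the standard Gaussian distribution function, $\omega_j:=2^j/\beta_j$ and $e_j(x):=\sin(\omega_j(x-\xi^{(0)}))$. Define
\[
\psi:=C_0\Big(F_0-\frac12\Big)+\sum_{j=1}^J2^j\Big(e_j-\int e_jf_0\Big),
\]
so that $\int\psi f_0=0$. We have $|\int e_jf_0|\le\exp(-\omega_j^2/2)$, and two integrations by parts give
\[
\int_{\xi^{(0)}}^\infty e_jf_0=\frac{f_0(\xi^{(0)})}{\omega_j}+O(\omega_j^{-2}).
\]
Moreover, $\omega_j\ge2^j$ and $\int_{\xi^{(0)}}^\infty(F_0-\frac12)f_0=\alpha(1-\alpha)/2$. So we can fix $C_0$, depending only on $\alpha$, such that $\int_{\xi^{(0)}}^\infty\psi f_0\ge f_0(\xi^{(0)})\Sigma$. Let
\[
\eta:=\frac{22\eps}{f_0(\xi^{(0)})\Sigma},\qquad f_1:=(1+\eta\psi)f_0.
\]
Then $\eta\|\psi\|_\infty\le C\sqrt\eps\le1/4$ for small $\eps_0$, so $f_1$ is a density bounded by $1/2$. It gives mass at most $\alpha-22\eps$ to $(-\infty,\xi^{(0)}]$. For small $\eps_0$, its $\alpha$-quantile $\xi^{(1)}$ therefore satisfies $22\eps\le\xi^{(1)}-\xi^{(0)}\le1/2$.
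\\

\noindent\textbf{\emph{Step 2. Two priors on models.}}
Let $Z=(Z^1,\dots,Z^J)$ have independent coordinates, with $Z^j$ uniform on $\{1,\dots,R_j\}$. We view vectors in $\R^{R_j}$ as functions of $Z^j$ and use the corresponding norms. Let $\zeta_j$ be a standard Gaussian vector of the hyperplane of zero-sum vectors. It is obtained by centring a standard Gaussian vector $g$ of $\R^{R_j}$, so $\|\zeta_j\|_4\le2\|g\|_4$. The variable $\|g\|_4^4$ has mean $3$ and variance $96/R_j$. By Chebyshev's inequality,
\begin{equation}\label{eq:bad}
\P[\|\zeta_j\|_4>4]\le16^{-j}.
\end{equation}

A \emph{row} is a vector $(x,\zeta_1,\dots,\zeta_J)$. Under the prior $\P_\theta$, $\theta\in\{0,1\}$, its components are independent, $x$ has density $f_\theta$, and each $\zeta_j$ has the above law conditioned on $\|\zeta_j\|_4\le4$. Draw $P$ independent rows $(x_i,\zeta_{i,1},\dots,\zeta_{i,J})$. Let $Y$ consist of a uniform index in $\{1,\dots,P\}$ and an independent standard Gaussian variable. For $\tau>0$, define
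\[
\varphi\big((i,t),z\big):=x_i+\tau t+\sum_{j=1}^Ja_j\zeta_{i,j}(z^j).
\]
The last sum is $\bar\varphi_{(i,t)}(z)$. Its terms are independent and centred under $\P_Z$, so its fourth moment is at most $3(16\beta_1^2)^2\le1$.

Given $r\ge1$, let $j\ge1$ be the least integer with $2R_j\ge r$. The terms of index less than $j$ lie in a fixed space of dimension at most $\sum_{1\le k<j}R_k\le r$. The remaining terms, if any, have a sum of $L^2$-norm at most $4\beta_j\le\delta_r$. Hence $d_r\le\delta_r$ whenever the density of $X_0$ is at most one.

That density is the Gaussian kernel estimator of bandwidth $\tau$ built from $x_1,\dots,x_P$. As $P\to\infty$ and then $\tau\to0$, it converges uniformly to $f_\theta$, by the Glivenko--Cantelli theorem and the uniform continuity of $f_\theta$. The distribution functions converge as well. So for small $\tau$ and all large $P$, with $\P_\theta$-probability at least $0.99$, the model is in $\mathcal M(\delta)$ and its VaR is within $\eps$ of $\xi^{(\theta)}$.
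\\

\noindent\textbf{\emph{Step 3. Reduction to testing.}}
Let $\bar N$ be the supremum in the theorem, assumed finite. Put $N:=\lceil100\bar N\rceil$ and take $P\ge N$. Consider the event that the algorithm stops within $N$ evaluations, with an output within $11\eps$ of $\xi^{(0)}$. By Markov's inequality, it has probability at least $0.97$ under $\P_0$ and at most $0.02$ under $\P_1$.

Let $\cF$ be generated by the algorithm's internal randomness and its first $N$ answers, or all of them if it stops earlier. By Pinsker's inequality, the Kullback--Leibler divergence $\mathrm{KL}$ of $\P_0$ from $\P_1$ on $\cF$ is at least $1$.

As the rows are i.i.d., we may label them in order of first use, so that only rows $1,\dots,N$ are involved. Each answer concerns one row, chosen from the past. By induction on the answers, the rows therefore remain independent given $\cF$. The likelihood ratio on $\cF$ is thus $\prod_{i\le N}(1+\eta m_i)$, where $m_i:=\E_0[\psi(x_i)\,|\,\cF]$. Using $\E_0[m_i]=0$ and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/4$, we get
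\begin{equation}\label{eq:KL}
1\le\mathrm{KL}\le\eta^2\sum_{i=1}^N\E_0[m_i^2].
\end{equation}

\noindent\textbf{\emph{Step 4. Information in one row.}}
Fix a row and drop its index. Let $T$ be the number of evaluations made on it, which is $\cF$-measurable. Let $\Q$ be defined like $\P_0$, except that the vectors $\zeta_j$ of this row are not conditioned. Put
\[
\Gamma_j:=\bigcap_{k\ge j}\{\|\zeta_k\|_4\le4\},\qquad \cG_j:=\cF\vee\sigma(\zeta_1,\dots,\zeta_{j-1}).
\]
Then $\P_0=\Q[\,\cdot\,|\,\Gamma_1]$. By \eqref{eq:bad}, $\Q[\Gamma_j^c]\le2\cdot16^{-j}$, and in particular $\P_0\le2\Q$.

Under $\Q$ and given $\cG_j$, the vector $(x,\zeta_j,\dots,\zeta_J)$ is a standard Gaussian vector conditioned on $T$ linear equations. Suppose that $2T\le R_j$. We exhibit a vector in the kernel of these equations. Its $x$-coordinate is $1$. For $k\ge j$, its $\zeta_k$-component equals $-a_k/\beta_j^2$ at the values of $z^k$ that were queried, $a_k/\beta_j^2$ at equally many other values, and zero elsewhere.

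Since $\sum_{k\ge j}a_k^2=\beta_j^2$, this vector is indeed in the kernel, and its squared Euclidean norm is at most $1+2T/\beta_j^2$. The conditional variance of $x$ is the squared length of the projection of the first basis vector onto the kernel. It is therefore at least $(1+2T/\beta_j^2)^{-1}\ge\beta_j^2/(2T+2)$. The Gaussian characteristic function now gives
\begin{equation}\label{eq:char}
\big|\E_\Q[e_j(x)\,|\,\cG_j]\big|\le2\exp\Big(-\frac{4^j}{4(T+1)}\Big).
\end{equation}
If $2T>R_j$, the right-hand side exceeds one, so \eqref{eq:char} holds in all cases.

The constraints on $\zeta_1,\dots,\zeta_{j-1}$ are $\cG_j$-measurable. Hence, $\P_0$-almost surely,
\[
\E_0[e_j(x)\,|\,\cG_j]=\frac{\E_\Q[e_j(x)\1_{\Gamma_j}\,|\,\cG_j]}{\Q[\Gamma_j\,|\,\cG_j]}.
\]
This differs from $\E_\Q[e_j(x)\,|\,\cG_j]$ by at most $2\pi_j$, where $\pi_j:=\Q[\Gamma_j^c\,|\,\cG_j]$ satisfies $\E_0[\pi_j^2]\le2\E_\Q[\pi_j]\le4\cdot16^{-j}$. By the tower property,
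\[
|m|\le C+2\sum_{j=1}^J2^j\exp\Big(-\frac{4^j}{4(T+1)}\Big)+2\sum_{j=1}^J2^j\,\E_0[\pi_j\,|\,\cF].
\]
The first sum is at most $C\sqrt{T+1}$, and the second has bounded $L^2(\P_0)$-norm. Therefore $\E_0[m^2]\le C\,\E_0[T+1]$.
\\

\noindent\textbf{\emph{Step 5. Conclusion.}}
The numbers $T$ of the $N$ rows add up to at most $N$. So \eqref{eq:KL} yields $N\ge c\eta^{-2}\ge c'\eps^{-2}\Sigma^2$. Since $N\le100\bar N+1$, the theorem follows from \eqref{eq:Sigma} for small $\eps_0$.\qed

\section{Proof of Corollary~\ref{cor:classes}}\label{app:classes}

If $d_r\to0$, then $S(\eps)=o(|\ln\eps|)$. If $\sum_id_{2^i}<\infty$, then $S$ is bounded. It suffices to check these conditions.
\\

\noindent\textbf{\emph{Step 1. Almost every level.}}
Let $V_r$ be spanned by $r$ leading singular vectors of $\bar\varphi$. The measure
\[
\mu_r(A):=\E\big[\dist(\bar\varphi_Y,V_r)^2\1_{\{X_0\in A\}}\big]
\]
has mass $\tau_r^2:=\sum_{k>r}s_k^2$, which tends to zero. Let $\mu_r^*(x):=\sup_{t>0}\mu_r([x-t,x+t])/(2t)$. By \eqref{eq:width}, $d_r\le d_r^*:=(\mu_r^*(\xi_\star)/\bar f)^{1/2}$.

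The Hardy--Littlewood maximal inequality states that $\{\mu_r^*>u\}$ has Lebesgue measure at most $3\tau_r^2/u$. If $\alpha$ is uniform on $(0,1)$, then $\xi_\star$ has the law of $X_0$, whose density is at most $\bar f$. Hence $\{\alpha:d_r^*>u\}$ has measure at most $3\tau_r^2/u^2$, and
\[
\int_0^1d_r^*\,\mathrm d\alpha\le4\tau_r.
\]
By Fatou's lemma and the monotonicity of $(d_r)$, we get $d_r\to0$ for almost every $\alpha$. Under the condition in (ii), $\sum_ii^{1+\eta}\tau_{2^i}^2<\infty$. The Cauchy--Schwarz inequality gives $\sum_i\tau_{2^i}<\infty$, so $\sum_id_{2^i}<\infty$ for almost every $\alpha$.
\\

\noindent\textbf{\emph{Step 2. Every level.}}
If the family $(\bar\varphi_y)_y$ is covered by $r$ balls of radius $u$ in $L^2(\P_Z)$, taking the span of their centres shows that $d_r\le u$. This completes the proof of (i).

For (iii), clip each $\bar\varphi_y$ to $[-T,T]$, where $T>1$. This changes it by at most $\sigma^2/T$ in $L^2(\P_Z)$. The clipped functions form a VC subgraph class with envelope $T$, whose index is bounded independently of $T$. By van der Vaart and Wellner~\cite[Theorem~2.6.7]{VW}, for $u\in(0,1)$ such a class is covered by $Au^{-v}$ balls of radius $uT$, where $A,v>0$ depend only on the index. Taking $u=T^{-2}$ gives $d_r\le(1+\sigma^2)/T$ for $r\ge AT^{2v}$. Hence $d_r=O(r^{-1/(2v)})$.\qed

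\begin{thebibliography}{99}

\bibitem{AB}
Anthony, M., Bartlett, P.: Neural Network Learning: Theoretical Foundations. Cambridge University Press (1999)

\bibitem{BL}
Boyaval, S., Leli\`evre, T.: A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm. Communications in Mathematical Sciences 8, 735--762 (2010)

\bibitem{BDM}
Broadie, M., Du, Y., Moallemi, C.: Efficient risk estimation via nested sequential simulation. Management Science 57, 1172--1194 (2011)

\bibitem{CFL}
Cr\'epey, S., Frikha, N., Louzi, A.: A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. Finance and Stochastics 29, 1015--1074 (2025). arXiv:2304.01207

\bibitem{CFLS}
Cr\'epey, S., Frikha, N., Louzi, A., Spence, J.: Adaptive multilevel stochastic approximation of the value-at-risk. Annals of Applied Probability 36, 4631--4715 (2026)

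\bibitem{DM}
Dereich, S., M\"uller-Gronbach, T.: General multilevel adaptations for stochastic approximation algorithms of Robbins--Monro and Polyak--Ruppert type. Numerische Mathematik 142, 279--328 (2019)

\bibitem{EM}
El Alaoui, A., Mahoney, M.: Fast randomized kernel ridge regression with statistical guarantees. Advances in Neural Information Processing Systems 28 (2015)

\bibitem{G}
Giles, M.: Multilevel Monte Carlo path simulation. Operations Research 56, 607--617 (2008)

\bibitem{GH}
Giles, M., Haji-Ali, A.: Multilevel nested simulation for efficient risk estimation. SIAM/ASA Journal on Uncertainty Quantification 7, 497--525 (2019)

\bibitem{GJ}
Gordy, M., Juneja, S.: Nested simulation in portfolio risk measurement. Management Science 56, 1833--1848 (2010)

\bibitem{HST}
Haji-Ali, A., Spence, J., Teckentrup, A.: Adaptive multilevel Monte Carlo for probabilities. SIAM Journal on Numerical Analysis 60, 2125--2149 (2022)

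\bibitem{LNS}
Lan, H., Nelson, B., Staum, J.: A confidence interval procedure for expected shortfall risk measurement via two-level simulation. Operations Research 58, 1481--1490 (2010)

\bibitem{LV}
Lee, J., Valiant, P.: Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. ACM--SIAM Symposium on Discrete Algorithms (2021)

\bibitem{LLSZ}
Liang, G., Lin, S., Shen, Z.-J. M., Zhang, K.: Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. Preprint, arXiv:2612.06986

\bibitem{N}
Nguyen, S. P.: Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848

\bibitem{VW}
van der Vaart, A., Wellner, J.: Weak Convergence and Empirical Processes. Springer (1996)

\bibitem{WWZ}
Wang, W., Wang, Y., Zhang, X.: Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. Management Science 70 (2024)

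\bibitem{ZFLW}
Zhang, K., Feng, B. M., Liu, G., Wang, S.: Sample recycling for nested simulation with application in portfolio risk measurement. Preprint, arXiv:2203.15929

\end{thebibliography}
\end{document}
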